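# How Many Epochs Does Safe Imitation Learning Need? Nearly Tight Bounds for Unknown Dynamics from Privacy and Fingerprinting

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive controller is usually distilled into a policy class that only approximates it. Suppose that the class approximates the expert uniformly to within $\alpha$, and that the system is safe whenever every action is within $\gamma$ of the expert's. We ask how many rounds of data collection, or epochs, are needed to learn a policy that respects this margin for $T$ steps with high probability. The dynamics are unknown, and the expert is queried only along rollouts.

For Lipschitz classes with $k$ bounded parameters, fixed input dimension, and $\gamma/\alpha$ above a polylogarithmic threshold, we show that
$$\tilde O\big(1+(\alpha/\gamma)^2\min\{k,T\}\big)$$
epochs and polynomially many episodes suffice. The algorithm uses no stability constraints, needs no smoothness of the dynamics, and is safe throughout training. It outputs a randomized policy with memory, and its main device is a differentially private gate on the expert's interventions.

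A fingerprinting argument shows that this bound is optimal in the worst case, up to logarithms, among learners that use polynomially many episodes. The hard instances have a linear policy class, a high-dimensional Lipschitz system, and an incrementally stable expert. On similar instances, data collection that blends expert and learned actions, as in SMILe, DAgger, DART and CMILe, needs $\tilde\Omega(\min\{k,(\alpha/\gamma)^2T\})$ epochs.

## 1 Introduction

Imitation Learning (IL) can replace an optimization-based controller by a policy that is cheaper to evaluate. The obstacle to doing so safely is the closed-loop distribution shift. A learned policy makes small errors, these errors move the state away from the training data, and away from the data the errors need not be small.

Tu, Robey and Matni (2021) addressed this problem with Constrained Mixing Iterative Learning (CMILe), which transfers control from the expert to the learner over several epochs. Their guarantee assumes that the dynamics are known, that the expert belongs to the policy class, and that every iterate is constrained to be incrementally stable. The constraint is hard to enforce, and a cheap class will rarely contain an expensive expert. The role of the epochs also remains unclear. They improve one factor in an upper bound, and the later version of that work (Tu et al., 2022) leaves open whether they help at all.

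We determine what epochs can achieve without these three assumptions. Let $\alpha$ be the uniform approximation error of a class with $k$ parameters. Take the input dimension to be fixed and the number of episodes to be polynomial. Then, in the worst case over classes and unknown systems, the action margin that can be guaranteed with $E$ epochs is
$$\gamma\;\asymp\;\alpha\sqrt{1+\frac{\min\{k,T\}}{E}},\tag{1.1}$$
up to logarithmic factors. Thus one batch of demonstrations amplifies the approximation error by about $\sqrt k$, even when $T\gg k$. Each halving of this amplification costs four times as many epochs.

Both directions come from treating the plant as an adaptive data analyst, which observes the actions and chooses the next state at which the policy is tested. If the actions reveal little about the small differences between expert and learner, the plant cannot treat the two very differently. We achieve this by letting an online learner act during each demonstration, with the expert intervening through a private gate (§3). Conversely, a learner that depends on the expert's labels must pass their fine structure on to its actions. The plant can detect this and withhold the states that the learner will meet at deployment (§4).

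### 1.1 Related Work

**Imitation Learning under Covariate Shift.** Forward training (Ross and Bagnell, 2010) uses one epoch per time step. DAgger (Ross et al., 2011) reduces IL to online learning and retrains between rollouts. Our outer loop follows forward training, with stages counted in interventions instead of time steps. Gated interventions appear in HG-DAgger (Kelly et al., 2019).

Recent work identifies benefits of interaction under misspecification (H. Zhang et al., 2026), noisy feedback (Sriraman et al., 2026) and value-based approximation (Viano et al., 2026). We quantify the number of rounds of interaction, allowing any use of the expert within an episode.

**Stability and Noise Injection.** TaSIL (Pfrommer et al., 2022) replaces stability constraints by matching derivatives of the expert. Simchowitz et al. (2025) prove exponential compounding for learning from unperturbed demonstrations under unknown dynamics. DART (Laskey et al., 2017) perturbs the expert's actions, and T. Zhang et al. (2025) prove guarantees for such perturbations in smooth systems. Cao and Xie (2026) study quantized actions.

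Closest to our upper bound is the idea of adding noise at both training and test time (Block et al., 2023), together with the trajectory-level change of measure in Foster et al. (2024). Noise added at every step masks a persistent error $\alpha$ only at scale $\alpha\sqrt T$. Our gate reduces this to about $\alpha\sqrt k$, which Theorem 4.1(b) shows that blending and additive noise cannot do.

**Privacy and Adaptive Data Analysis.** Dwork et al. (2015) showed that differential privacy protects against adaptively chosen queries, and Zrnic and Hardt (2019) model analysts as dynamical systems. Our gate adapts the sparse vector technique (Dwork et al., 2009) and its combination with mistake-bounded learners (Roth and Roughgarden, 2010; Hardt and Rothblum, 2010). As in Cohen and Lyu (2023), privacy loss is charged only to steps at which the gate opens.

The correlation test in §4 comes from fingerprinting (Tardos, 2008; Hardt and Ullman, 2014; Steinke and Ullman, 2015). Our contribution is to apply these tools to the feedback loop between policy and plant, and so obtain (1.1). A $\sqrt k$ amplification of misspecification also occurs in linear bandits (Lattimore et al., 2020), where it is caused by extrapolation.

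## 2 Problem Formulation

Consider a system with state $x_t$ in a space $\mathcal X$ and input $u_t\in\mathbb R^q$, evolving as
$$x_0\sim\mathcal D,\qquad x_{t+1}\sim P(\cdot\mid x_t,u_t),\qquad 0\le t<T.\tag{2.1}$$
Neither $\mathcal D$ nor $P$ is known. A special case is the control-affine system
$$x_{t+1}=f(x_t)+g(x_t)u_t.\tag{2.2}$$
The expert is a map $\pi_\star:\mathcal X\to\mathbb R^q$. All maps are assumed measurable, and vector norms are Euclidean.

We call a trajectory *$\gamma$-faithful* if
$$\|u_t-\pi_\star(x_t)\|\le\gamma\quad\text{for all }t<T.\tag{2.3}$$
The comparison is made at the trajectory's own states. We show in §3.1 that faithfulness transfers the safety guarantees of a stable expert.

Learning takes place in *epochs*. At the start of an epoch, the learner uses all earlier data to choose a *behavior rule* and a number of episodes. The rule is then run independently in each episode. At time $t$ it sees the history of that episode, the state $x_t$ and the label $\pi_\star(x_t)$, and it chooses $u_t$, possibly at random. There is no other access to the expert or the system.

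After $E$ epochs and at most $n$ episodes in total, the learner outputs a policy. This policy may use randomness and memory, but has no access to the expert. Its *failure probability* is the probability, over training and one fresh deployment, that the deployed trajectory is not $\gamma$-faithful.

### 2.1 Regularity Assumptions

**Assumption 2.1.** *The learner knows a class $\Pi$ and a number $\alpha>0$ such that $\sup_x\|\pi^\circ(x)-\pi_\star(x)\|\le\alpha$ for some $\pi^\circ\in\Pi$.*

We measure the size of $\Pi$ by a mistake bound in the sense of Littlestone (1988).

**Definition 2.2.** *An $s$-predictor for $\Pi$ assigns a function $H^s_\Lambda:\mathcal X\to\mathbb R^q$ to each finite list $\Lambda$ of state/input pairs. It has mistake bound $D(s)$ if every list $(x_1,v_1),\dots,(x_m,v_m)$ with the following two properties has length $m\le D(s)$:*

*(i) some $\pi\in\Pi$ satisfies $\|v_i-\pi(x_i)\|\le s$ for all $i$;*

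*(ii) $\|v_i-H^s_{\Lambda_{i-1}}(x_i)\|>6s$ for all $i$, where $\Lambda_{i-1}$ consists of the first $i-1$ pairs.*

Explicit predictors are given in §3.2.

### 2.2 Nonlinear Robust Stability

We use the stability notion of Tu et al. (2021), which goes back to Angeli (2002), and write $\kappa$ for its gain.

**Definition 2.3.** *A map $F$ is $(\beta,\rho,\kappa)$-E-$\delta$ISS, with $\rho\in(0,1)$, if all sequences $x_{t+1}=F(x_t)+w_t$ and $y_{t+1}=F(y_t)$ satisfy*
$$\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\kappa\sum_{i<t}\rho^{t-1-i}\|w_i\|.$$

## 3 Privately Gated Iterative Learning

Fix $\delta\in(0,1)$ and define
$$\lambda=2\log\frac{20T}{\delta},\qquad\omega=\sqrt q+\lambda,\qquad r=\frac\gamma{16},\qquad\sigma=\frac r\omega,\qquad\varepsilon=\frac{6\alpha}\sigma,$$
$$B=\Big\lfloor\frac1{14\lambda\varepsilon^2}\Big\rfloor,\qquad E=1+\Big\lfloor\frac{\min\{D(2r),T-1\}}B\Big\rfloor,\qquad m=\Big\lceil\frac{4E(D(\alpha)+1)}\delta\Big\rceil.$$

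Training and deployment both use the rollout in Algorithm 2. Each rollout starts a coarse online predictor from an empty list, and this predictor normally controls the system. A *source*, which is either the expert or a learned policy, corrects it when a noisy test finds it inaccurate. The source changes after every $B$ corrections. Algorithm 1 replaces one copy of the expert by a learned source in each epoch.

**Algorithm 1** Privately Gated Iterative Learning

For $j=1,\dots,E$:

1. Run $m$ episodes of $\mathrm{Gate}(\hat\pi_1,\dots,\hat\pi_{j-1},\pi_\star,\dots,\pi_\star)$ and record all expert labels. If a proposed action is farther than $\gamma$ from $\pi_\star(x_t)$, apply $\pi_\star(x_t)$ instead.
2. Start with an empty list $\Lambda$ and scan the recorded states, episode by episode. Append $(x,\pi_\star(x))$ whenever $\|H^\alpha_\Lambda(x)-\pi_\star(x)\|>6\alpha$.
3. Draw $i$ uniformly from $\{1,\dots,m\}$. Let $\hat\pi_j$ be the function $H^\alpha_\Lambda$ held just before episode $i$ was scanned.

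Return $\mathrm{Gate}(\hat\pi_1,\dots,\hat\pi_E)$.

**Algorithm 2** $\mathrm{Gate}(\mu_1,\dots,\mu_E)$

Start with an empty list $\Lambda$. For $t=0,\dots,T-1$:

1. Set $j_t=\min\{E,\,1+\lfloor|\Lambda|/B\rfloor\}$, $\;y_t=\mu_{j_t}(x_t)$ and $\bar u_t=H^{2r}_\Lambda(x_t)$.
2. Independently draw a standard logistic variable $Z_t$ and $G_t\sim\mathcal N(0,I_q)$.
3. If $\|y_t-\bar u_t\|+\sigma Z_t>14r$, the gate *opens*: play $u_t=y_t+\sigma G_t$ and append $(x_t,u_t)$ to $\Lambda$.
4. Otherwise play $u_t=\bar u_t$.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $D(\alpha)$ and $D(\gamma/8)$ be finite, and suppose that $\gamma\ge384\lambda\omega\alpha$. For every system (2.1), the following are true.*

- *Algorithm 1 uses $n=Em=O(E^2(D(\alpha)+1)/\delta)$ episodes, and its number of epochs satisfies*
$$E\le1+2^{18}\lambda\omega^2\Big(\frac\alpha\gamma\Big)^2\min\{D(\gamma/8),T\}.\tag{3.1}$$
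- *Every training trajectory is $\gamma$-faithful.*
- *The returned policy does not query the expert, and its failure probability is at most $\delta$.*

The proof is in Appendix A.

**The benefit of the gate.** Replacing the expert by a source that is accurate to $6\alpha$ changes the law of each step slightly. With noise alone, these changes accumulate over all $T$ steps. Under Algorithm 2 they can be charged to the steps at which the gate opens, and with high probability there are at most $D(\gamma/8)$ such steps. The two trajectory laws need not be close. It is enough that a rare error of the source in training remains rare at deployment.

**The benefit of multiple epochs.** One change of measure tolerates $B=\tilde\Theta(\gamma^2/\alpha^2)$ openings, for fixed $q$. Collecting fresh data resets this allowance. Section 4 shows that, in the worst case, no learner gains substantially more from an epoch.

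### 3.1 Guaranteeing Safety

**Proposition 3.2.** *Consider system (2.2) with $\sup_x\|g(x)\|\le B_g$, and let $f+g\pi_\star$ be $(\beta,\rho,\kappa)$-E-$\delta$ISS. Let the constraints $h_i(x_0,\dots,x_T)\le0$ be $L_h$-Lipschitz for the norm $\max_t\|x_t\|$, and suppose that the expert's trajectory satisfies $h_i\le-\gamma_h$ for all $i$ almost surely. Assume the hypotheses of Theorem 3.1 with*
$$\gamma\le\frac{(1-\rho)\gamma_h}{\kappa B_gL_h}.$$
*Then all constraints hold almost surely during training, and with probability at least $1-\delta$ at deployment.*

*Proof.* A $\gamma$-faithful trajectory follows the expert's closed loop with disturbances $w_t=g(x_t)(u_t-\pi_\star(x_t))$, and $\|w_t\|\le B_g\gamma$. By Definition 2.3, it stays within $\kappa B_g\gamma/(1-\rho)\le\gamma_h/L_h$ of the expert's trajectory from the same initial state. Now apply Theorem 3.1. $\square$

Only the expert is assumed to be stable.

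### 3.2 Parametric and Kernel Policies

**Proposition 3.3.**

*(a) If $\Pi$ has a cover of size $N$ and radius $s$ in the supremum norm, it has an $s$-predictor with $D(s)\le\log_2N$. In particular, if $\Pi=\{\pi_\theta:\theta\in\mathbb R^k,\ \|\theta\|\le R\}$ and $\sup_x\|\pi_\theta(x)-\pi_{\theta'}(x)\|\le L\|\theta-\theta'\|$, then*
$$D(s)\le k\log_2(1+2RL/s).$$

*(b) Let $\Pi=\{\Phi(\cdot)\theta:\|\theta\|\le R\}$, where $\theta$ lies in a Hilbert space and each $\Phi(x)$ is a linear map into $\mathbb R^q$ of norm at most one. Then a perceptron update gives*
$$D(s)\le R^2/(25s^2).$$

Both arguments are classical, and Appendix B gives the versions needed here. Part (a) and Theorem 3.1 yield the upper bound in (1.1). For example, one epoch of $\tilde O(k/\delta)$ episodes attains a margin of $\tilde O(\alpha\sqrt{qk})$.

The predictor in (a) searches a cover, and we do not claim that it is computationally efficient. In case (b), the whole algorithm uses polynomially many kernel evaluations and arithmetic operations.

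## 4 The Necessity of Multiple Epochs

Call a behavior rule a *blending rule* if it plays
$$u_t=(1-w_t)\pi_t(x_t)+w_t\pi_\star(x_t)+\nu_t,$$
where the policies $\pi_t\in\Pi$, weights $w_t\in[0,1]$ and perturbations $\nu_t$ are drawn before the episode begins. Their joint law may depend on earlier epochs. For convex $\Pi$, this covers the data collection of behavior cloning, forward training, SMILe, DAgger, DART and CMILe.

**Theorem 4.1.** *Let $0<\alpha\le\gamma$ and $R>0$, and let $k,T$ and $n\ge E$ be positive integers. Put $d=\min\{k,R^2/\gamma^2\}$. Consider either of the following cases.*

*(a) Behavior rules are unrestricted, and*
$$E\le\frac{(\alpha/\gamma)^2\min\{d,T\}}{10^4\log(30n)}.$$

*(b) Only blending rules are allowed, and*
$$E\le\frac{\min\{d,(\alpha/\gamma)^2T\}}{10^4\log(30n)}.$$

*Then there are a dimension $p\le20n^2T+1$ and a feature map $\phi:\mathbb R^p\to\mathbb R^k$ with $\|\phi\|\le1$ for which the following holds. For the class $\Pi=\{\langle\theta,\phi\rangle:\|\theta\|\le R\}$, every learner with $E$ epochs and $n$ episodes has failure probability at least $1/2$ on some instance with these properties:*

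- *The system has the form (2.2), with a scalar input and a constant unit vector $g$.*
- *Assumption 2.1 holds, and $f$ and $\pi_\star$ are $45$-Lipschitz and vanish at the origin.*
- *The expert's closed loop is $(100,\rho,100)$-E-$\delta$ISS, with $1/(1-\rho)\le800(\gamma/\alpha)^2\log(30n)$.*
- *One state coordinate $o$ is identically zero under the expert, and a trajectory is $\gamma$-faithful exactly when $\max_{t\le T}|o_t|\le\gamma$.*

The last property makes each failure a violation of a state constraint that the expert satisfies with margin $\gamma$. The learner may use unlimited computation, and may act unsafely during training. The proof uses the fact that the dynamics are unknown, so the theorem does not conflict with Tu et al. (2021).

The construction, given in Appendix C, has expert labels $c_t+\alpha\zeta_t$. The value $c_t$ is a parameter of the class, and $\zeta_t$ is a sign that depends on the initial state. A deployed policy cannot predict $\zeta_t$, so its error is negatively correlated with $\zeta_t$. A behavior rule that has not yet learned $c_t$ cannot separate $\zeta_t$ from the label, and so cannot reproduce this correlation.

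The plant measures the correlation over windows of about $(\gamma/\alpha)^2\log n$ steps. It advances to new states only when the correlation is present. Each epoch therefore reveals at most one new window, whereas a safe deployed policy is led through all of them.

**Corollary 4.2.** *Let $q=1$, $\delta=1/4$ and $\gamma\ge384\lambda\omega\alpha$. Consider linear classes of radius $R$ with a $k$-dimensional feature map of norm at most one. Let $n$ be at least the number of episodes in Theorem 3.1. Let $E^\star$ be the least number of epochs with which every such class can be learned from $n$ episodes, with failure probability at most $1/4$ on all instances satisfying Assumption 2.1. With*
$$Q=(\alpha/\gamma)^2\min\{k,R^2/\gamma^2,T\},$$
*we have, for an absolute constant $C$,*
$$\max\Big\{1,\frac Q{10^4\log(30n)}\Big\}\le E^\star\le1+CQ\log^3(80T)\log(2+R/\gamma).$$

*Proof.* The lower bound is Theorem 4.1(a). For the upper bound, use the better of the two predictors of Proposition 3.3 in (3.1). $\square$

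For $R\ge\gamma\sqrt k$ this is the tradeoff (1.1). For kernel classes with $\min\{k,T\}\ge R^2/\gamma^2$, it gives $\gamma\asymp\sqrt{\alpha R}\,E^{-1/4}$, up to logarithms and within the stated range of $\gamma$.

## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the worst-case number of epochs needed to imitate an approximately realizable expert safely under unknown dynamics. The optimal rate comes from limiting what the actions reveal about their source, and needs no stability constraint on the learner. On long tasks, blending can require about $k$ epochs in regimes where the private gate requires one.

Several questions remain. We do not know whether the factor $E^2$ in the number of episodes is necessary, or what the optimal dependence on the input dimension is. The corresponding tradeoffs for known dynamics and for deterministic memoryless policies are also not settled here.

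## References

D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Transactions on Automatic Control*, 2002.

A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. *NeurIPS*, 2023.

H. Cao and T. Xie. Understanding behavior cloning with action quantization. arXiv:2603.20538, 2026.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

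M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

M. Kelly, C. Sidrane, K. Driggs-Campbell, and M. Kochenderfer. HG-DAgger: Interactive imitation learning with human experts. *ICRA*, 2019.

M. Laskey, J. Lee, R. Fox, A. Dragan, and K. Goldberg. DART: Noise injection for robust imitation learning. *CoRL*, 2017.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

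S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

S. Tu, A. Robey, and N. Matni. Closing the closed-loop distribution shift in safe imitation learning. arXiv:2102.09161v1, 2021.

S. Tu, A. Robey, T. Zhang, and N. Matni. On the sample complexity of stability constrained imitation learning. *L4DC*, 2022.

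L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

H. Zhang, J. Gai, J. Kim, B. Liu, and A. Risteski. When does online imitation learning help in LLM post-training? The role of (non-)realizability beyond horizon. arXiv:2606.30445, 2026.

T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

T. Zrnic and M. Hardt. Natural analysts in adaptive data analysis. *ICML*, 2019.

## A Proof of Theorem 3.1

Since $\varepsilon=96\omega\alpha/\gamma$, the hypothesis on $\gamma$ gives
$$\lambda\varepsilon\le\tfrac14,\qquad7\alpha\le r,\qquad B\ge\max\Big\{1,\frac1{28\lambda\varepsilon^2}\Big\}.$$
Hence $E\le T$, and (3.1) follows from $28\cdot96^2\le2^{18}$. Training is faithful because of the override in Step 1 of Algorithm 1. It remains to bound the failure probability.

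### A.1 Preliminary Results

Fix the prediction $\bar u$ in one step of Algorithm 2. Let $Q_y$ be the law of $(b,u)$ when the source value is $y$, where $b\in\{0,1\}$ indicates that the gate opens.

**Lemma A.1.** *If $\|y-y'\|\le6\alpha$ and $\ell=\log(dQ_{y'}/dQ_y)$, then*
$$\mathbb E_{Q_{y'}}\exp\big(\lambda\ell-7\lambda^2\varepsilon^2b\big)\le1.$$

*Proof.* Let $\eta,\eta'$ be the two opening probabilities. They are values of the logistic function at arguments that differ by at most $\varepsilon$. As functions of that argument, $\log\eta$, $\log(1-\eta)$ and $\log(\eta(1-\eta))$ are all $1$-Lipschitz. Therefore the ratios
$$z_1=\frac{\eta'}\eta,\qquad z_0=\frac{1-\eta'}{1-\eta}$$
lie in $[e^{-\varepsilon},e^\varepsilon]$, and $|\eta'-\eta|\le\varepsilon e^\varepsilon\eta(1-\eta)$.

Given $b=1$, the $\lambda$-th moment of the Gaussian likelihood ratio is
$$\exp\Big(\frac{\lambda(\lambda+1)\|y-y'\|^2}{2\sigma^2}\Big)\le e^{\lambda^2\varepsilon^2}.$$
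The expectation in the lemma is thus at most
$$\big[(1-\eta)z_0^{\lambda+1}+\eta z_1^{\lambda+1}\big]-\eta z_1^{\lambda+1}\big(1-e^{-6\lambda^2\varepsilon^2}\big).\tag{A.1}$$

For $z\in[e^{-\varepsilon},e^\varepsilon]$, Taylor's theorem gives
$$z^{\lambda+1}\le1+(\lambda+1)(z-1)+\lambda^2e^{(\lambda-1)\varepsilon}(z-1)^2.$$
The linear terms cancel in the bracket of (A.1). Since $(\lambda+1)\varepsilon\le1/2$, the bracket is at most
$$1+\lambda^2e^{(\lambda-1)\varepsilon}\frac{(\eta'-\eta)^2}{\eta(1-\eta)}\le1+2\lambda^2\varepsilon^2\eta.$$
Finally, $z_1^{\lambda+1}\ge e^{-1/2}\ge0.6$, and $1-e^{-v}\ge0.8v$ for $0\le v\le3/8$. The subtracted term in (A.1) is therefore at least $2.88\lambda^2\varepsilon^2\eta$. $\square$

Now fix functions $\hat\pi_1,\dots,\hat\pi_E$. Let $\mathbb P_j$ be the law of the states, gate indicators and actions under
$$\mathrm{Gate}(\hat\pi_1,\dots,\hat\pi_j,\pi_\star,\dots,\pi_\star),$$
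run without the training override. On any such history, let $N_t$ be the number of openings before time $t$. Define
$$\tau=\min\{t<T:\|\hat\pi_{j_t}(x_t)-\pi_\star(x_t)\|>6\alpha\},$$
with $\tau=\infty$ if there is no such time, and put
$$A_j=\{\tau<\infty,\ (j-1)B\le N_\tau<jB\}.$$
The event $A_j$ depends on the learned functions only through $\hat\pi_1,\dots,\hat\pi_j$.

**Lemma A.2.** *For $1\le j\le E$, we have $\mathbb P_E(A_j)\le e\,\mathbb P_{j-1}(A_j)+e^{-\lambda/2}$.*

*Proof.* Whether $A_j$ occurs is decided before any source of index greater than $j$ is used. Hence $\mathbb P_E(A_j)=\mathbb P_j(A_j)$.

Call a time $t<T$ *active* if $t<\tau$ and $(j-1)B\le N_t<jB$. This is determined before the action at time $t$ is drawn. At an active time, Lemma A.1 applies with $y=\pi_\star(x_t)$ and $y'=\hat\pi_j(x_t)$. Let $\mathcal L$ be the sum of the log-likelihood ratios over active times, and let $M\le B$ be the number of openings at active times.

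Successive conditioning gives $\mathbb E_j\exp(\lambda\mathcal L-7\lambda^2\varepsilon^2M)\le1$. By Markov's inequality and the choice of $B$,
$$\mathbb P_j(\mathcal L>1)\le\exp(-\lambda+7\lambda^2\varepsilon^2B)\le e^{-\lambda/2}.$$

On $A_j\cap\{\tau=t\}$, consider the history up to and including $x_t$. Its likelihood ratio between $\mathbb P_j$ and $\mathbb P_{j-1}$ is exactly $e^{\mathcal L}$, because the dynamics and the first $j-1$ sources are the same under both laws. Summing over $t$ gives
$$\mathbb P_j(A_j\cap\{\mathcal L\le1\})\le e\,\mathbb P_{j-1}(A_j).\qquad\square$$

### A.2 Proof of Theorem 3.1

**Accuracy of the gate.** Let $\mathcal G$ be the event that $|Z_t|\le\omega$ and $\|G_t\|\le\omega$ for all $t<T$. The logistic and Gaussian tail bounds give
$$\mathbb P(\mathcal G^c)\le T\big(2e^{-\lambda}+e^{-\lambda^2/2}\big)\le3Te^{-\lambda}.$$

Work on $\mathcal G$, under any of the laws $\mathbb P_j$, at a time $t<\tau$. Then $\|y_t-\pi_\star(x_t)\|\le6\alpha$. If the gate stays closed, $\|u_t-y_t\|\le15r$, and if it opens, $\|u_t-y_t\|\le r$. In both cases
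$$\|u_t-\pi_\star(x_t)\|\le15r+6\alpha\le\gamma.\tag{A.2}$$

If the gate opens, we also have
$$\|u_t-\pi^\circ(x_t)\|\le r+7\alpha\le2r,\qquad\|u_t-\bar u_t\|>12r.$$
The appended pairs therefore satisfy Definition 2.2 with $s=2r$. If $\tau$ is finite, it follows that $N_\tau\le\min\{D(2r),T-1\}<EB$. Consequently, deployment can fail only on $\mathcal G^c\cup A_1\cup\dots\cup A_E$.

**Accuracy of the sources.** Say that a function *errs* on an episode if it differs from $\pi_\star$ by more than $6\alpha$ at some labeled state. The scan in epoch $j$ appends at most $D(\alpha)$ pairs. If the function held before episode $i$ errs on that episode, the scan appends at least one pair during it.

Given the earlier epochs, the $m$ episodes are i.i.d., and the function held before episode $i$ is independent of that episode. Hence $\hat\pi_j$ errs on a fresh episode of epoch $j$ with probability at most $D(\alpha)/m$, averaged over training.

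Couple this fresh episode with a draw from $\mathbb P_{j-1}$ so that the two agree until the first override. On $A_j\cap\mathcal G$, inequality (A.2) shows that no override occurs before $\tau$. The fresh episode then visits $x_\tau$, so $\hat\pi_j$ errs on it. Therefore
$$\mathbb E_{\rm train}\,\mathbb P_{j-1}(A_j)\le D(\alpha)/m+3Te^{-\lambda}.$$

**Final bound.** We use Lemma A.2, the bound $E\le T$, and $e^{-\lambda/2}=\delta/(20T)$. The failure probability is at most
$$3Te^{-\lambda}+E\Big(\frac{eD(\alpha)}m+3eTe^{-\lambda}+e^{-\lambda/2}\Big)\le\delta\Big(\frac3{400}+\frac e4+\frac{3e}{400}+\frac1{20}\Big)<\delta.\qquad\square$$

## B Mistake Bounds

*Proof of Proposition 3.3.* (a) Let $V$ be the set of cover elements that are within $2s$ of every label in the current list. At a state $x$, look for $\pi\in V$ such that more than half of $V$ takes a value within $4s$ of $\pi(x)$. Predict $\pi(x)$ for the first such $\pi$, and predict zero if there is none.

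Suppose that appending $(x,v)$ retains more than half of $V$. The retained values are pairwise within $4s$, so the search succeeds. The two majorities share an element, which puts the prediction within $6s$ of $v$.

Each pair satisfying Definition 2.2(ii) therefore removes at least half of $V$. By (i), $V$ never becomes empty, so there are at most $\log_2N$ pairs. The parametric bound follows by covering the parameter ball at radius $s/L$.

(b) Start from $\theta=0$ and predict $\Phi(x)\theta$. When $(x,v)$ is appended, let $z$ be the unit vector in the direction $v-\Phi(x)\theta$, and add $5s\,\Phi(x)^*z$ to $\theta$.

If $\theta^\circ$ witnesses (i), then (ii) gives $\langle\Phi(x)^*z,\theta^\circ-\theta\rangle>5s$. Each update thus reduces $\|\theta-\theta^\circ\|^2$ by at least $50s^2-25s^2=25s^2$. This quantity is initially at most $R^2$. $\square$

## C Proof of Theorem 4.1

Scaling states and inputs by a common factor preserves the Lipschitz and stability constants. We may therefore take $\gamma=1$ and $\alpha\le1$. The symbols below are local to this appendix. Set
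$$J=\lceil128\log(30n)\rceil,\quad B=J\lceil\alpha^{-2}\rceil,\quad W=B+1,\quad K=EW+1,\quad N=10n^2.$$
For $1\le j\le E$, *window $j$* consists of the times $(j-1)W,\dots,jW-1$. Its first $B$ times are called *tested*. The time $K-1$ lies after all the windows.

Assign a parameter index $l(t)$ to each time $0\le t<K$ as follows.

- In case (a), all times receive distinct indices.
- In case (b), split the tested times of each window into $J$ equal groups, and attach the last time of the window to its last group. Each group receives its own index, and so does the time $K-1$.

The number $k'$ of indices is $K$ in case (a) and $EJ+1$ in case (b). We have
$$K\le516E\alpha^{-2}\log(30n),\qquad EJ+1\le258E\log(30n).$$
In either case the hypothesis gives $K\le T$, $k'\le k$ and $16k'\le R^2$.

### C.1 The Instances

The state is $x=(s,a,o)$, where $s,a\in\mathbb R^{N\times K}$ have columns indexed by $0,\dots,K-1$, and $o\in\mathbb R$. Write $e_{it}$ for the standard basis of $\mathbb R^{N\times K}$. The initial state is $(e_{i0},0,0)$, with the row $i$ uniform on $\{1,\dots,N\}$.

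The functions $\psi_{it}(s)=(1-2\|s-e_{it}\|)_+$ have disjoint supports. For $c\in[-4,4]^{k'}$ and $\zeta\in\{\pm1\}^{N\times K}$, define
$$\phi_l(x)=\sum_i\sum_{t:\,l(t)=l}\psi_{it}(s),\qquad\pi_\star(x)=\sum_{i,t}\psi_{it}(s)\big(c_{l(t)}+\alpha\zeta_{it}\big).$$
Pad $\phi$ and $c$ with zeros to length $k$. Then $\|\phi\|\le1$, $\|c\|\le R$ and $|\pi_\star-\langle c,\phi\rangle|\le\alpha$.

Let $[v]_b$ denote clipping to $[-b,b]$. Let $\chi$ equal $1$ on $(-\infty,-3/4]$, equal $0$ on $[-1/2,\infty)$, and be linear in between. We define two maps on the state space.

**Accumulation.** For every $i$, and every time $t$ that lies in a window but is not its first time, the map $U$ adds
$$\frac{\psi_{it}(s)\,\zeta_{i,t-1}\,[o]_1}{\alpha B}$$
to $a_{it}$. It leaves all other coordinates unchanged.

**Shift.** The map $S$ moves each pair $(s_{it},a_{it})$ from column $t$ to column $t+1$. If $t$ is the last time of a window, the pair first passes through the *check*
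$$(s,a)\mapsto([s]_1\chi(a),\,0).$$
The map $S$ discards the last column, fills column zero with zeros, and sets $o=0$.

Let $F=S\circ U$, and let $g$ be the unit vector of the coordinate $o$. The dynamics are
$$x_{t+1}=F(x_t)+g\,(u_t-\pi_\star(x_t)).$$
Thus $f=F-g\pi_\star$, the expert's closed loop is $F$, and $o_{t+1}=u_t-\pi_\star(x_t)$. The last identity gives the stated equivalence between faithfulness and the constraint on $o$.

### C.2 Regularity and Stability

Any two points together meet at most two of the supports of the $\psi_{it}$. It follows that $\pi_\star$ is $20$-Lipschitz, and that the vector $(\psi_{it})_{i,t}$ is $3$-Lipschitz with norm at most one. Since $\alpha B\ge1$, the map $U$ is $5$-Lipschitz.

One check is $5$-Lipschitz. Two successive checks give zero, because the first sets $a=0$ and $\chi(0)=0$. Distinct pairs are moved to distinct positions, so $\operatorname{Lip}(S^t)\le5$ for all $t$, and $S^{2W}=0$.

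The map $U$ is the identity when $o=0$, so $F^t=S^t\circ U$ for $t\ge1$. With $\rho=1-1/(2W)$, we obtain
$$\operatorname{Lip}(F^t)\le25\cdot\mathbf 1\{t<2W\}\le100\rho^t.$$
In particular, $f$ is $45$-Lipschitz. Both $f$ and $\pi_\star$ vanish at zero.

For sequences as in Definition 2.3,
$$x_t-y_t=F^t(x_0)-F^t(y_0)+\sum_{i<t}\Big[F^{t-1-i}\big(F(x_i)+w_i\big)-F^{t-1-i}\big(F(x_i)\big)\Big].$$
Hence $F$ is $(100,\rho,100)$-E-$\delta$ISS, and $1/(1-\rho)=2W\le800\alpha^{-2}\log(30n)$.

### C.3 The Fingerprinting Argument

**Lemma C.1.** *Let $c$ be uniform on $[-4,4]$ and let $\zeta$ be an independent uniform sign. For every measurable $h:\mathbb R\to[-1,1]$,*
$$\mathbb E[\zeta h(c+\alpha\zeta)]\ge-\alpha/4.$$

*Proof.* The expectation equals $\frac1{16}\big(\int_{4-\alpha}^{4+\alpha}h-\int_{-4-\alpha}^{-4+\alpha}h\big)$. $\square$

Draw all entries of $c$ and $\zeta$ independently and uniformly. It suffices to prove the failure bound on average over this draw.

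Consider an episode in row $i$, and write $\zeta_t$ for $\zeta_{it}$. At time $t<K$, the array $s$ is a multiple of $e_{it}$ with coefficient in $[0,1]$. The label is $A(c_{l(t)}+\alpha\zeta_t)$, where $A=\psi_{it}(s)\in[0,1]$ is constant within a window and is determined before the window starts.

The check at the end of a window multiplies $s$ by $\chi(\Sigma/(\alpha B))$, where
$$\Sigma=\sum_{t\text{ tested}}X_t,\qquad X_t=A\zeta_t\,[u_t-\pi_\star(x_t)]_1.$$
If $\Sigma\ge-\alpha B/2$, then $s$ becomes zero and the rest of the episode reveals nothing more about the instance. If $\Sigma\le-3\alpha B/4$, the check leaves the coefficient of $s$ unchanged.

**An idealized experiment.** We make two changes. First, each training or deployment episode receives its own independent row of signs. Second, in every episode of epoch $j$, the check after window $j$ sets $s=0$ whatever the value of $\Sigma$.

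The real and idealized experiments can be coupled to agree unless one of the following events occurs:

1. Two episodes draw the same row. This has probability at most $n(n+1)/(2N)\le1/10$.
2. For some $j$, an idealized episode of epoch $j$ has $\Sigma<-\alpha B/2$ in window $j$.

We work in the idealized experiment from now on. There, the data available before epoch $j$ are independent of the parameters of window $j$ and of all later times.

**Training in case (a).** Fix an episode of epoch $j$ and a tested time $t$ in window $j$. Condition on the earlier epochs, the rule's randomness and the past of this episode. The pair $(c_{l(t)},\zeta_t)$ is independent of all of these, and it affects $u_t-\pi_\star(x_t)$ only through $c_{l(t)}+\alpha\zeta_t$.

By Lemma C.1, the conditional mean of $X_t\in[-1,1]$ is at least $-\alpha/4$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\Sigma<-\alpha B/2)\le e^{-\alpha^2B/32}\le e^{-J/32}.$$

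**Training in case (b).** Condition on the earlier epochs, the draws of the blending rule and the episode before window $j$. Within this window, the value $\pi_t(x_t)$ of a policy in $\Pi$ depends on the state only through $A$. Thus
$$X_t=A\zeta_th_t(c_{l(t)}+\alpha\zeta_t)$$
for fixed $1$-Lipschitz functions $h_t:\mathbb R\to[-1,1]$.

Put $m_t=\mathbb E[X_t\mid c]$. The Lipschitz property gives $|m_t|\le\alpha$, and Lemma C.1 gives $\mathbb Em_t\ge-\alpha/4$. The $J$ groups have independent parameters, so Hoeffding's inequality yields
$$\mathbb P\Big(\sum_tm_t<-3\alpha B/8\Big)\le e^{-J/128}.$$
Given $c$, the variables $X_t$ are independent, and therefore
$$\mathbb P\Big(\sum_t(X_t-m_t)<-\alpha B/8\Big)\le e^{-\alpha^2B/128}\le e^{-J/128}.$$

In both cases, a union bound over episodes shows that event 2 has probability at most $2ne^{-J/128}$.

**Deployment.** The deployed policy sees no labels, so $\zeta_t$ is independent of $c$, the past and $u_t$. The variables
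$$Y_t=\zeta_t\,[u_t-c_{l(t)}]_2$$
are thus martingale differences bounded by $2$. By Azuma–Hoeffding and a union bound, except with probability $Ee^{-J/128}$, their sum over the tested times of each window is at most $\alpha B/4$.

Suppose that this holds and that the trajectory is faithful. In a window with $A=1$, faithfulness gives $|u_t-c_{l(t)}|\le1+\alpha\le2$, so neither clipping is active. Hence $X_t=Y_t-\alpha$ and $\Sigma\le-3\alpha B/4$, which keeps $A=1$ after the check. By induction, $A=1$ at time $K-1$, and faithfulness requires
$$|u_{K-1}-c_{l(K-1)}-\alpha\zeta_{K-1}|\le1.$$
The parameter $c_{l(K-1)}$ is uniform on an interval of length $8$ and is independent of $(u_{K-1},\zeta_{K-1})$. This event therefore has probability at most $1/4$.

**Final bound.** Since $E\le n$ and $e^{-J/128}\le1/(30n)$, the real deployed trajectory is faithful with probability at most
$$\frac1{10}+(2n+E)e^{-J/128}+\frac14\le\frac9{20}.$$
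Some fixed choice of $(c,\zeta)$ therefore has failure probability at least $1/2$. $\square$
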